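# Approximation in $L_p$ by feed-forward neural networks with a prescribed hidden layer

Claude

*Autonomous unpublished manuscript*

We study approximation in $L_p$, $2\le p\le\infty$, on the unit ball of $\mathbf R^d$, by networks whose $N$ hidden nodes are chosen once for a whole Sobolev class $W^s(L_p)$. For the Heaviside function and $s\le (d+1)/2$ we find the best exponent that any such hidden layer can achieve, for all $d\ge2$ and $p\ge2$. It equals the classical exponent $s/d$ exactly when $p\le 4d/(d-1)$. In the uniform norm it is $3s/7$ on the disk and $s/(d+\frac12)$ for $d\ge3$. For the truncated powers $t_+^k$, $k\ge1$, the classical exponent is attained for all $p\ge2$ when $d\le 2k+1$.

**Keywords:** order of approximation, neural networks, ridge functions, Radon transform.

**Subject classification:** AMS(MOS) 41A25, 41A46, 41A63.

## 1. Introduction

A network with a prescribed hidden layer is a linear space, so it can be compared directly with polynomials or splines of the same dimension. DeVore, Oskolkov and Petrushev [5] made this comparison in $L_2$ on the disk, with the Heaviside function as their principal example, and found that networks lose nothing. They raised the possibility of an extension to $L_p$. We show that for $p>2$ the answer depends on $p$. On the disk, Heaviside networks keep the classical exponent up to $p=8$. Beyond that point every hidden layer loses a power of $N$, and we determine this power.

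Let $\mathcal D$ be the unit ball of $\mathbf R^d$, $d\ge2$. Let $\sigma(t):=t_+^k$, $k=0,1,\dots$, where $k=0$ means $\sigma=\chi_{[0,\infty)}$. A *neuron* is a function $\sigma(\omega\cdot x-\beta)$ with $|\omega|=1$. We study

$$\mathcal E_N(s,p):=\inf_Y\ \sup_{\|f\|_{W^s(L_p(\mathcal D))}\le1}\ \inf_{R\in Y}\|f-R\|_{L_p(\mathcal D)},$$

where $Y$ runs over all spaces spanned by $N$ neurons. The coefficients of $R$ are unrestricted. The theory of widths [17] gives

$$\mathcal E_N(s,p)\ge cN^{-s/d}. \tag{1}$$

Put $s_0:=(d+2k+1)/2$. For $p=2$ and $s\le s_0$ the order in (1) is attained. This was proved in [5] for $d=2$, by Petrushev [16] for all $d$, and by Liu, Mao and Xu [11] for general well-distributed nodes. Mao and Xu [13] proved a saturation theorem in $L_2$ for separated nodes. Smooth activation functions are treated in [15,10], and classes defined by an $L_p$ condition on a representing density in [8]. For $p>2$ the order $N^{-s/d}$ was obtained by Yang and Zhou [20] and by Mao, Siegel and Xu [12], but with neurons that depend on $f$.

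Our results are expressed through the number

$$d_p:=d+\min\left\{\frac{(1/2-2/p)_+}{k+1},\ \frac{(d-2k-1-4d/p)_+}{d+2k+1}\right\}. \tag{2}$$

We prove in theorem 8 that for all $k\ge0$, $2\le p\le\infty$, $0<s\le s_0$ and $\varepsilon>0$,

$$\mathcal E_N(s,p)\le C_\varepsilon N^{-s/d_p+\varepsilon}. \tag{3}$$

We prove in theorem 12 that for the Heaviside function

$$\mathcal E_N(s,p)\ge c_\varepsilon N^{-s/d_p-\varepsilon}. \tag{4}$$

No assumption on the position of the nodes enters (4). Together with (1), these estimates determine the exponent for $k=0$ in every dimension, and for every $k$ in dimensions two and three. They do not decide logarithmic factors. When $k\ge1$ and $d_p>d$ we prove only (3).

The two terms in (2) come from two kinds of hidden layer. The second term comes from scattered hyperplanes. The first comes from families of parallel, equally spaced hyperplanes, as in [5], but with random directions and offsets. The lower bound is due to focusing. A function can live on many disjoint slabs whose continuations cross in a small region where the function vanishes. The neurons that build the function also cross there, and their errors accumulate.

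Sections 2–5 prove (3), and sections 6 and 7 prove (4). Section 8 lists special cases.

## 2. Ridge representations

We fix a small $\eta>0$, take $N$ large, and let $D$ be the least power of two with $D\ge N^\eta$. Constants may depend on $d,k,p,s,\eta$, but the exponents in $N^{O(1)}$ and $D^{O(1)}$ do not depend on $\eta$. We write $X\lessapprox X'$ if $X\le C_\varepsilon N^\varepsilon X'$ for every $\varepsilon>0$. A quantity is *negligible* if it is $O(N^{-A})$ for every $A$. For a function on an unbounded set this includes rapid decay at infinity. We put

$$\gamma:=\Big(\frac12-\frac2p\Big)_+,\qquad \gamma_*:=\Big(\gamma-\frac{2k+1}{2d}\Big)_+ .$$

In sections 2–4 we assume $2\le p<\infty$.

Write $x=(x',x_d)$, $z=(a,b)\in\mathbf R^{d-1}\times\mathbf R$ and $\sigma_z(x):=\sigma(x_d-a\cdot x'-b)$. Suppose that $\hat f$ is smooth and has compact support disjoint from $\{\xi_d=0\}$. Define $\mu_f$ through its Fourier transform in $b$:

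$$\hat\mu_f(a,\xi):=c\,(i\xi)^{k+1}|\xi|^{d-1}\hat f(-a\xi,\xi).$$

For the right constant $c$, Fourier inversion and Plancherel's theorem in the variables $(-a\xi,\xi)$ give the familiar formulas

$$f=\int\mu_f(z)\sigma_z\,dz,\qquad \|\mu_f\|_2^2=c'\int|\xi_d|^{2s_0}|\hat f|^2. \tag{5}$$

Let $n$ be a power of two. A *block of frequency $n$* is a function $f=n^d\Psi(n\,\cdot)*f_0$, where $\hat\Psi\in C_0^\infty(\{\xi_d\neq0\})$ is fixed, $f_0$ is supported in $4\mathcal D$, and $\|f_0\|_p\le1$. Let $Z_j:=[-C_0j,C_0j]^d$ with $C_0$ a large integer. Only $j=O(1/\eta)$ will occur. For a block, the part of the integral in (5) outside $Z_1$ is a polynomial of degree $\le k$ on $2\mathcal D$.

We take two more parameters: a power of two $m\in[1/n,1]$, and a number $L$ with $\max(n,D)\le L\le N$. Put $d\zeta:=L^d\,dz$ and $\Lambda:=L^dn^{1-d}$, so that $\Lambda\ge L$ and $\Lambda m\ge1$. We assign costs to balls and slabs in the parameter space:

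$$\begin{aligned}
P&=\{z:|z-z_0|\le t\}, & c(P)&:=1+\Lambda\min(t,m),\\
P&=\{z:|x_d-a\cdot x'-b|\le t\},\quad |x'|\le4, & c(P)&:=1+\Lambda nt .
\end{aligned}$$

The *test sets* are those for which $z_0,x,t$ are bounded and lie on a grid of mesh $N^{-2d}$. There are $N^{O(1)}$ of them. For $\Gamma\ge1$, a positive measure $\nu$ on $Z_j$ is *$\Gamma$-regular* if $\nu(P)\le\Gamma c(P)$ for all test sets. Up to a constant, the same bound then holds for all balls and slabs. In particular the total mass satisfies $\|\nu\|\le C\Gamma\Lambda m$.

The next lemma is modelled on the atomic decomposition of tent spaces [3].

**Lemma 1**
If $f$ is a block of frequency $n$, then on $Z_1$

$$|\mu_f|\lessapprox n^{s_0+(d-1)/2}\sum_m m^{-1/p}\alpha_m, \tag{6}$$

where $0\le\alpha_m\le1$ and $\alpha_m^2\,d\zeta$ is 1-regular for the parameter $m$.

*Proof*
We have $\mu_f(z)=n^{d+k+1}\int f_0(x)\Psi_1(a,n(b+a\cdot x'-x_d))\,dx$ with a Schwartz function $\Psi_1$. Each $n^{-|\beta|}\partial^\beta\mu_f$ is a sum of expressions of this kind, with $f_0$ multiplied by a monomial. On each dyadic cube of side $1/n$ let $\mu^*$ be the supremum of $|\mu_f|$. The Sobolev inequality and (5) give $\|\mu^*\|_2\le Cn^{s_0}\|f_0\|_2$.

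Let $d\pi:=n^{-2s_0}(\mu^*)^2dz$, and take disjoint dyadic cubes $P_i\subset Z_1$ with sides $t_i\in[1/n,1]$. Up to a negligible error, $\mu^*$ on $P_i$ depends only on the values of $f_0$ in a slab of width $N^\varepsilon t_i$. Apply the $L_2$ bound to the restriction of $f_0$ to the union of these slabs. Hölder's inequality gives

$$\sum\pi(P_i)\le K\Big(\sum t_i\Big)^{1-2/p},\qquad K\lessapprox1. \tag{7}$$

Let $O_m$ be the union of the maximal such cubes with $\pi(P_i)>Km^{-2/p}t_i$, and let $O_2:=Z_1$. By (7) the cubes of $O_m$ satisfy $\sum t_i<m$. Hence $O_{1/n}$ is empty and $\pi(O_m)\le CKm^{1-2/p}$.

The restriction of $K^{-1}m^{2/p}\pi$ to $O_{2m}\setminus O_m$ therefore gives mass at most $C\min(t,m)$ to balls of radius $t$. Its density is constant on cubes of side $1/n$. So the density is at most $Cn^{d-1}$, and slabs of width $t$ have mass at most $Cnt$. We take for $\alpha_m^2$ a small multiple of $n^{1-d}$ times this density. □

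## 3. A sampling theorem

Random sampling of (5) approximates one given function. Here we show how a single sample can serve all functions at once. The result is in the spirit of Rudelson and Vershynin [19]. The proof borrows from boosting and sample compression [7,6].

In sections 3 and 4, norms in $x$ are taken over $2\mathcal D$. Let $\tau_z$ be functions with $\|\tau_z\|_p\le N^{O(1)}$ and $\|\tau_z-\tau_{z'}\|_p\le N^{O(1)}|z-z'|^{1/p}$. We say that they *split with constant $B\ge N^{-O(1)}$* if, for each $\Gamma$-regular $\nu$ on $Z_j$, we can write

$$\tau_z=\rho_z+\int_{Z_{j+1}}\mu_z(z')\tau_{z'}\,d\zeta(z'),\qquad z\in Z_j, \tag{8}$$

so that the following hold.

(a) $\|(\int\rho_z^2\,d\nu)^{1/2}\|_p+(\int\|\rho_z\|_p^p\,d\nu)^{1/p}\lessapprox B\sqrt\Gamma$.

(b) $|\mu_z|\lessapprox1$ and $\int\mu_z^2\,d\zeta\lessapprox1$.

(c) The function $v:=\int\mu_z^2\,d\nu(z)$ satisfies $\int_Pv\,d\zeta\lessapprox\Gamma c(P)$ for all test sets $P$.

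Suppose finitely many points have been chosen. Let $\mathcal G$ be the class of functions $G(z)=\langle g,\tau_z\rangle$, $\|g\|_{p'}\le1$, that vanish at these points. It is convex and symmetric. We consider two properties of this class.

**P$(j,A)$.** If $0\le\alpha\le1$ and $\alpha^2d\zeta$ is 1-regular on $Z_j$, then $\int_{Z_j}|G|\alpha\,d\zeta\le A$ for all $G\in\mathcal G$.

**Q$(j,A,H)$.** For each $\Gamma\ge 1$ and each $\Gamma$-regular $\nu$ on $Z_j$ with $\|\nu\|\le N^{d+1}$, there is a list $T$ of at most $H\|\nu\|$ points such that

$$\int|G|\,d\nu\le A\sqrt\Gamma+\sum_{z\in T}|G(z)|,\qquad G\in\mathcal G .$$

**Lemma 2**
Suppose the $\tau_z$ split with constant $B\le A$. Then P$(j+1,A)$ and Q$(j+1,A,H)$ imply Q$(j,D^{-1/3}A,H+4D)$.

*Proof*
Given $\nu$, take the splitting (8). After division by a factor $\lessapprox1$, the measure $v\,d\zeta$ is $\Gamma$-regular and has mass at most $\|\nu\|$. Let $T'$ be its list. On the class $\mathcal G':=\{G\in\mathcal G:\sum_{T'}|G|\le A\sqrt\Gamma\}$ we have

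$$\int|G|v\,d\zeta\lessapprox A\sqrt\Gamma. \tag{9}$$

Let $T$ be a Poisson sample of intensity $D\nu$. By symmetrization and the contraction principle [9],

$$\mathbf E\sup_{\mathcal G'}\Big(\int|G|\,d\nu-\frac1D\sum_T|G|\Big)\le\frac CD\,\mathbf E\sup_{\mathcal G'}\Big|\sum_i\epsilon_iG(z_i)\Big|. \tag{10}$$

Here $\{z_i\}$ is a Poisson sample of intensity $2D\nu$ and the $\epsilon_i$ are random signs. By (8), the last sum is at most

$$\Big\|\sum\epsilon_i\rho_{z_i}\Big\|_p+\int|G||\mu|\,d\zeta,\qquad \mu:=\sum\epsilon_i\mu_{z_i}.$$

Rosenthal's inequality [18], applied at each $x$, and (a) show that the first term has expectation $\lessapprox B\sqrt{D\Gamma}$.

Put $w^2:=\sum\mu_{z_i}^2$. At each point, the inequalities of Hoeffding and Chernoff give $|\mu|\le w\log N$ and $w^2\lessapprox D(1+v)$, except with negligible probability. The points where these bounds fail thus contribute negligibly to the expectation, and we omit them.

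On $\{v>1\}$ we have $|\mu|\lessapprox\sqrt D\,v$, and we use (9). On $\{v\le1\}$ we have $|\mu|\lessapprox\sqrt D$. Moreover (b), (c) and Chernoff's inequality give $\int_Pw^2d\zeta\lessapprox D\Gamma c(P)$ for all test sets, except with negligible probability. So on this set P$(j+1,A)$ applies to $|\mu|/\sqrt{D\Gamma}$, up to a factor $\lessapprox1$. Both sets contribute $\lessapprox A\sqrt{D\Gamma}$.

Hence (10) is $\lessapprox D^{-1/2}A\sqrt\Gamma$. Markov's inequality yields a list $T$ with at most $4D\|\nu\|$ points such that

$$\int|G|\,d\nu\le D^{-1/3}A\sqrt\Gamma+\sum_T|G|,\qquad G\in\mathcal G'.$$

For general $G\in\mathcal G$ we apply this to $G/\max\{1,\sum_{T'}|G|/(A\sqrt\Gamma)\}$. This gives the assertion with the list $T\cup T'$. □

**Lemma 3**
Suppose Q$(j,A,H)$ holds, with $A\ge N^{-O(1)}$ and $1\le H\le CD$. Add to the chosen points a Poisson sample $\Theta$ of intensity $D^2\zeta$ on $Z_j$. Except with negligible probability, the new class satisfies P$(j,A\log^6N)$.

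*Proof*
Throughout, $\mathcal G$ denotes the old class. Suppose that $G\in\mathcal G$ vanishes on $\Theta$ and violates the conclusion for some $\alpha$. Sort the points by the dyadic sizes of $\alpha$ and $|G|$. We find a set $S$ and numbers $\Gamma\ge1$, $\beta>0$ such that $K:=\zeta(S)$ is a power of two and

$$\zeta|_S\text{ is }\Gamma\text{-regular},\qquad |G|\ge\beta\text{ on }S,\qquad \beta K\ge cA\sqrt\Gamma\log^4N. \tag{11}$$

The list for $\zeta|_S$ cannot be empty, so $HK\ge1$. We shall construct a set of $\zeta$-measure at least $K/2$ that misses $\Theta$ and belongs to a small family independent of $\Theta$.

Consider all lists of at most $2HK$ points, together with the values of a member of $\mathcal G$ at these points. Round points and values to a sufficiently fine grid of mesh $N^{-O(1)}$. For each outcome select one member of $\mathcal G$ that produces it. This defines a family $\mathcal F$ with $\log\#\mathcal F\le CHK\log N$. For each $\Gamma'$-regular $\nu$ of mass at most $2K$ there is $F\in\mathcal F$ with

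$$\int|G-F|\,d\nu\le3A\sqrt{\Gamma'}. \tag{12}$$

Indeed, take the $F$ that agrees with $G$ on the list of $\nu$ after rounding, and apply Q to $(G-F)/2$.

We may assume $\#\Theta<2^J$ with $J=O(\log N)$. Starting from $X=Z_j$, repeat the following step as long as $X$ meets $\Theta$.

Let $\pi$ be the uniform measure of mass $K$ on $\Theta\cap X$. While some test set $P$ satisfies $\pi(P\cap X)>4J\Gamma c(P)$, delete it from $X$. The deleted sets have total cost at most $K/(4J\Gamma)$. So there are at most $K$ of them, and they cover a part of $S$ of measure at most $K/(4J)$. Now take $F$ from (12) for the $5J\Gamma$-regular measure $\pi|_X+\zeta|_S$, and replace $X$ by $X\cap\{|F|\ge\beta/2\}$.

By (11), the right side of (12) is at most $\beta K/(8J)$. Since $G=0$ on $\Theta$, the step removes at least half of $\Theta\cap X$. Since $|G|\ge\beta$ on $S$, it removes a part of $S$ of measure at most $K/(2J)$ in all. After at most $J$ steps, $X$ misses $\Theta$ and $\zeta(X)\ge K/2$.

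The final set is determined by the deleted test sets and the functions $F$. For given $K$ there are at most $\exp(CHK\log^2N)$ possibilities. Each is missed by $\Theta$ with probability at most $\exp(-D^2K/2)$. The sum of these probabilities over all possibilities and all dyadic $K\ge1/H$ is negligible. □

**Theorem 4**
Suppose the $\tau_z$ split with constant $B$. There is a union $\Theta$ of boundedly many independent Poisson samples such that, except with negligible probability, $\#\Theta\le CD^2L^d$ and the functions $G$ vanishing on $\Theta$ satisfy P$(1,B)$.

*Proof*
With no points chosen, P$(j,A)$ and Q$(j,A,1)$ hold with $A=N^{O(1)}$ and empty lists. Lemmas 2 and 3 lower $j$ by one and replace $A$ by $\max(B,D^{-1/4}A)$. We start from a sufficiently large $j=O(1/\eta)$ and descend to $j=1$. □

## 4. Splitting a neuron

The residuals $\rho_z$ in (8) should be small where many hyperplanes cross. We achieve this by cutting out of each neuron its most crowded part and representing that part by (5). The next lemma measures the gain. It rests on Córdoba's $L_2$ argument [4].

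Let $L\le\lambda\le N^{O(1)}$, and tile $\mathbf R^d$ by cubes of side $1/\lambda$. For $l\in\mathbf Z^{d-1}$ with $|l|\le3\lambda$, let $Q(z,l)$ be the cube that contains $(l/\lambda,\,a\cdot l/\lambda+b)$.

**Lemma 5**
Let $\nu$ be $\Gamma$-regular and $0\le\kappa\le1$. There are measurable $y_l(z)\in[0,1]$, whose average over $l$ is at most $\kappa$, such that the function $O_y:=\int\sum_l(1-y_l(z))\chi_{Q(z,l)}\,d\nu(z)$ satisfies

$$\|O_y\|_{L_{p/2}(\mathbf R^d)}\lessapprox\Gamma m^{2/p}\Big[\Big(\frac\Lambda\lambda\Big)^{2/p}+\frac\Lambda\lambda\min(n,1/\kappa)^{2\gamma}\Big]. \tag{13}$$

*Proof*
Call the right side $X$. For a union $W$ of cubes, let $\kappa_W(z)$ be the fraction of indices $l$ with $Q(z,l)\subset W$. Let $\nu_1$ be the restriction of $\nu$ to $\{\kappa_W>\kappa\}$, and put $I:=\int\kappa_W\,d\nu_1$. We claim that

$$I\lessapprox\lambda X|W|^{1-2/p}. \tag{14}$$

Let $O:=\int\sum_l\chi_{Q(z,l)}\,d\nu_1$, so that $I\asymp\lambda\int_WO$. Regularity on slabs gives $I\le C\Gamma(\lambda+\Lambda n)|W|$.

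The unions of cubes belonging to $z$ and $z'$ meet in measure at most $C\lambda^{-2}|z-z'|^{-1}$. Separate the pairs with $|z-z'|\le1/\Lambda$ from the others and use regularity on balls. This gives

$$\int_WO^2\lessapprox\Gamma\int_WO+\lambda^{-2}\Gamma\Lambda\|\nu_1\|.$$

By the Cauchy–Schwarz inequality, $I^2\lessapprox\Gamma|W|(\lambda I+\Lambda\|\nu_1\|)$. Also $I\le\|\nu_1\|\le\min(I/\kappa,\,C\Gamma\Lambda m)$. Hence either $I\lessapprox\Gamma\min(\lambda|W|,\Lambda m)$, or

$$I\lessapprox\Gamma\Lambda\min\big\{|W|\min(n,1/\kappa),\ (m|W|)^{1/2},\ m\big\}.$$

Geometric means now give (14). In the second case we use the first two terms if $p\ge4$ and the last two if $p\le4$.

The sequence $(Q(z,l))_l$ takes finitely many values, and we let $y$ depend only on this sequence. By the minimax theorem it suffices to treat one function $w\ge0$ at a time, constant on cubes and with $\|w\|_{(p/2)'}\le1$. For each $z$ we place the allowed mass of $y$ on the largest values of $w$. Then

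$$\int wO_y\le\frac C\lambda\int_0^\infty\!\!\int(\kappa_{\{w>u\}}-\kappa)_+\,d\nu\,du\lessapprox X\int_0^{\|w\|_\infty}|\{w>u\}|^{1-2/p}du\lessapprox X.$$

The last step holds because only $N^{O(1)}$ cubes are involved. □

Fix an even Schwartz function $\varphi$ on $\mathbf R$ with $\hat\varphi=1$ on $[-1,1]$ and $\hat\varphi=0$ outside $[-2,2]$. Write $\varphi_L:=L\varphi(L\,\cdot)$, and put $B_0:=m^{1/p}(\Lambda/L)^{1/2}$.

**Lemma 6**
The functions $\tau_z=L^k\sigma_z$ split with constant $B_0n^{\gamma_*}$.

*Proof*
By homogeneity, $\sigma=\sigma*\varphi_L+\sum_\lambda\lambda^{-k}\psi(\lambda\,\cdot)$. Here $\lambda=2L,4L,\dots$, and $\psi$ is a Schwartz function with spectrum in $1/2\le|\xi|\le2$. Since $p<\infty$, the terms beyond a suitable $\lambda=N^{O(1)}$ can be put into $\rho_z$. We describe the splitting for $z=0$. The general case follows by a shear in $x$, which translates the parameters.

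Let $\Phi(a,b):=\Phi_1(a)\varphi(b)$, where $\Phi_1$ is a Schwartz function and $\hat\Phi_1=1$ on the ball of radius 4. For $|x'|\le2$ we have $\hat\Phi(\xi x',\xi)=\hat\varphi(\xi)$. Hence $L^k\sigma*\varphi_L(x_d)$ is represented in (8) by the density $\Phi(L\,\cdot)$.

For the term of frequency $\lambda$, take $y$ from lemma 5 with $\kappa:=(L/\lambda)^d$. Let $\phi$ be a Schwartz function on $\mathbf R^{d-1}$, with spectrum in the unit ball, whose integer shifts sum to 1. Put $\chi(x'):=\sum y_l\phi(\lambda x'-l)$. Then $\|\chi\|_\infty\le C$ and $\|\chi\|_1\le C\kappa$. By (5), the function $(L/\lambda)^k\chi(x')\psi(\lambda x_d)$ is represented in (8) by

$$\mu(a,b)=\kappa^{-1}\int\chi(x')\psi_1(\lambda(b+a\cdot x'))\,dx',$$

where $\psi_1$ is a fixed Schwartz function with the spectrum of $\psi$. This density is negligible outside $Z_1$, and we put that part into $\rho_z$. Clearly $|\mu|\le C$. By Plancherel's theorem, $\int\mu^2d\zeta\le C\kappa^{-1}\|\chi\|_2^2\le C$. There are $O(\log N)$ frequencies, so (b) holds.

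The function $z'\cdot\nabla\mu(z')$ has the same form as $\mu$, with $t\psi_1'(t)$ in place of $\psi_1$. So it too is bounded in $L_2(\zeta)$. The same is true for the density $\Phi(L\,\cdot)$. Apply the divergence theorem to the field $\mu^2z'$ on a half-space $\{\ell(z')>u\}$, with $\ell$ linear. It shows that the image of $\mu^2d\zeta$ under $\ell$ has density at most $C/|u|$.

Let $2^iP$ be the test set $P$ with $t$ multiplied by $2^i$. A ball lies in a slab perpendicular to any given direction. So for both kinds of test set, $\int_P\mu_z^2\,d\zeta\lessapprox2^{-i}$ whenever $z\notin2^iP$. Therefore

$$\int_Pv\,d\zeta\lessapprox\sum_{i\ge0}2^{-i}\min\{\Gamma2^ic(P),\|\nu\|\}\lessapprox\Gamma c(P),$$

which is (c).

Up to a negligible term, the residual at frequency $\lambda$ is

$$\rho_{z,\lambda}=(L/\lambda)^k\,\psi(\lambda(x_d-a\cdot x'-b))\sum_{|l|\le3\lambda}(1-y_l(z))\phi(\lambda x'-l).$$

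By the Cauchy–Schwarz inequality, $\int\rho_{z,\lambda}^2d\nu$ is at most $C(L/\lambda)^{2k}$ times the convolution of $O_y$ with $\lambda^d(1+\lambda|x|)^{-d-1}$. Now

$$(L/\lambda)^{2k+1}\min\{n,(\lambda/L)^d\}^{2\gamma}\le n^{2\gamma_*},$$

so (13) gives the first bound in (a). The second follows from $\int\|\rho_{z,\lambda}\|_p^p\,d\nu\le C\Gamma\Lambda m/\lambda$. □

The second kind of layer is built from groups of parallel neurons.

**Lemma 7**
For $1\le M\le N$, the functions

$$\tau_z=\frac{L^k}M\sum_{|i|\le DM}\varphi(i/M)\,\sigma_{(a,\,b+i/(ML))}$$

split with constant $B_0M^{-k-1}n^\gamma$.

*Proof*
Extending the sum to all $i$ causes a negligible error. The profile of $\tau_z$ is then $\tilde\sigma(Lt)$, where $\tilde\sigma:=M^{-1}\sum_i\varphi(i/M)\sigma(\cdot-i/M)$. Poisson summation gives $\tilde\sigma*\varphi_2=\sigma*\varphi$. As in lemma 6, the part with profile $(\sigma*\varphi)(Lt)$ is therefore represented by the density $2^d\Phi(2L(\cdot-z))$, which satisfies (b) and (c).

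The remainder $\tilde\sigma(t)-\sigma*\varphi(t)$ is the error of the rectangle rule for $u\mapsto\varphi(u)\sigma(t-u)$. By the Euler–Maclaurin formula it is at most $CM^{-k-1}$ times the variation of the $k$th derivative of this function. For $t>0$ we first subtract $\varphi(u)(t-u)^k$, for which the rule is exact. The remainder is thus at most $C_AM^{-k-1}(1+|t|)^{-A}$ for every $A$. Now (a) follows as before from lemma 5, with $\lambda=L$ and $\kappa=0$. □

## 5. The direct theorem

**Theorem 8**
Let $d\ge2$, $k\ge0$, $2\le p\le\infty$, $0<s\le s_0$ and $\varepsilon>0$. For each $N$ there is a space $Y$ spanned by $N$ neurons such that

$$\inf_{R\in Y}\|f-R\|_{L_p(\mathcal D)}\le C_\varepsilon N^{-s/d_p+\varepsilon}\|f\|_{W^s(L_p(\mathcal D))},\qquad f\in W^s(L_p(\mathcal D)).$$

*Proof*
Since $\eta$ is arbitrary, we may use $D^{O(1)}N$ neurons. Boundedly many of them span the polynomials of degree $\le k$.

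Let first $p<\infty$, and fix $n\le N^{1/d}$. Take the $\tau_z$ of lemma 6 with $L=N^{1/d}$. For each $m$ include in $Y$ the functions $\tau_z$, $z\in\Theta$, given by theorem 4. If $f$ is a block of frequency $n$, $g\perp Y$ and $\|g\|_{p'}\le1$, then (5) and (6) give

$$|\langle g,f\rangle|\le L^{-k-d}\int_{Z_1}|G||\mu_f|\,d\zeta\lessapprox L^{-k-d}n^{s_0+(d-1)/2}(\Lambda/L)^{1/2}n^{\gamma_*}.$$

By duality, every block of frequency $n$ satisfies

$$\operatorname{dist}(f,Y)_{L_p(2\mathcal D)}\lessapprox(n^d/N)^{s_0/d}\,n^{\gamma_*}. \tag{15}$$

We also include the functions of lemma 7, chosen in the same way, with $L=Dn$ and $M=N/n^d$. The Fourier transforms of $\tilde\sigma$ and $\sigma$ agree on $(-1,1)$. So (5) holds for a block with $L^{-k}\tau_z$ in place of $\sigma_z$, up to a negligible error. The same argument gives

$$\operatorname{dist}(f,Y)_{L_p(2\mathcal D)}\lessapprox(n^d/N)^{k+1}n^{\gamma}. \tag{16}$$

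We do this for all dyadic $n\le n_0:=N^{1/d_p}$, and with each coordinate in the role of $x_d$.

Now let $\|f\|_{W^s(L_p)}\le1$, and extend $f$ to a function supported in $3\mathcal D$. Choose $\vartheta\in C_0^\infty(\mathcal D)$ with vanishing moments up to an order exceeding $s$, and with $\hat\vartheta\ne0$ on $1/2\le|\xi|\le2$. Then $\|n^d\vartheta(n\,\cdot)*f\|_p\le Cn^{-s}$. Hence the Littlewood–Paley piece of $f$ at frequency $n$ is $Cn^{-s}$ times a sum of $d$ blocks, one for each coordinate.

For the lowest piece, sort the frequencies by their largest coordinate and apply Taylor's formula to each exponential. On $2\mathcal D$ this gives a polynomial of degree $\le k$ plus $d$ integrals over $Z_1$ with bounded densities. These densities satisfy (6) with $n=1$.

The sum $f_{n_0}$ of the pieces with $n\le n_0$ satisfies $\|f-f_{n_0}\|_p\le Cn_0^{-s}$. By (2), one of the bounds (15), (16) equals 1 at $n=n_0$. Both bounds are powers of $n$ with exponent at least $s_0\ge s$. Summing over $n$ gives $\operatorname{dist}(f_{n_0},Y)_{L_p(2\mathcal D)}\lessapprox n_0^{-s}$, as required.

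For $p=\infty$ we keep $n_0=N^{1/d_\infty}$ and use the space built for a large finite $q$. Since $d_q\le d_\infty$, we find $R\in Y$ with $\|f_{n_0}-R\|_{L_q(2\mathcal D)}\lessapprox n_0^{-s}$.

There are at most $N^2$ hyperplanes. Those from the same sample point are parallel and at least $N^{-2}$ apart. For hyperplanes from distinct sample points, a union bound on determinants gives the following with probability $1-o(1)$ and with $C=C(d)$. No $d+1$ of them pass within $N^{-C}$ of one point of $\mathcal D$, and any $d$ or fewer normals have Gram determinant at least $N^{-C}$.

Consequently almost every $x\in\mathcal D$ lies in a convex set of diameter at most $N^{-s_0-1}$ and volume at least $N^{-C(d,k)}$ on which $R$ is a polynomial of degree $\le k$. The normalized $L_q$ norm and the uniform norm of such polynomials are equivalent, uniformly over convex bodies. Also $f_{n_0}$ has Lipschitz constant $O(N)$. Thus $\|f_{n_0}-R\|_{L_\infty(\mathcal D)}\lessapprox N^{C(d,k)/q}n_0^{-s}$, and we take $q$ large. □

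## 6. Test functions for Heaviside networks

In sections 6 and 7 we take $k=0$. To prove (4) we construct a function that is almost orthogonal to the given neurons. Since the coefficients of a network are unrestricted, we first check that almost orthogonality suffices.

**Lemma 9**
Let $g$ be supported in $\frac12\mathcal D$ with $\int g=0$. Suppose that $G(\omega,\beta):=\int_{\omega\cdot x\ge\beta}g$ has Lipschitz constant $\mathcal L$, and that $|G|\le\epsilon\le\mathcal L$ at the parameters of $N$ given neurons. Then every $R$ in their span satisfies

$$|\langle g,R\rangle|\le CN^{3/2}(\mathcal L\epsilon)^{1/2}\|R\|_{L_2(\mathcal D)}.$$

*Proof*
We must bound $\sum c_iG_i$, where $c_i$ are the coefficients of $R$ and $G_i$ the values of $G$. By an even partition of unity in $\omega$, we may assume that $G_i=0$ unless $\omega_i$ is within $1/100$ of $\pm e_d$. Since $G$ is odd, we may orient all normals upwards.

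Consider a segment $\{(x',t):|t|\le0.9\}$ with $|x'|\le0.1$, and let $t_i$ be the heights at which the hyperplanes cross it. If $G_i\neq0$, then $|t_i|\le0.7$. Each difference $t_i-t_j$ is affine in $x'$. So for at least half of all $x'$, and all such $i$ and all $j$, the number $|t_i-t_j|$ is at least $cN^{-2}$ times the distance between the parameters of the two neurons.

Choose such a segment on which the $L_2$ norm of $R$ is at most $C\|R\|_{L_2(\mathcal D)}$. Let $h$ be the broken line with $h(t_i)=G_i$ and $h(\pm0.9)=0$. Then $\|h'\|_\infty\le CN^2\mathcal L$ and $\|h'\|_1\le CN\epsilon$. Since $\sum c_iG_i=-\int h'R\,dt$, the lemma follows. □

From now on $\psi$ is Meyer's wavelet [14]. It is a real Schwartz function with spectrum in $2\pi/3\le|\xi|\le8\pi/3$. The functions $\psi(Ut-l)$, with $U$ a power of two and $l\in\mathbf Z$, form an orthogonal basis of $L_2(\mathbf R)$. Our next lemma, like lemma 6 of [5], removes low frequencies.

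**Lemma 10**
Let $t_1,\dots,t_J\in\mathbf R$ and $J\delta\le D^{-2}$. There is a function $\tilde\psi=\sum_{U\ge D}\sum_le_{U,l}\psi(U\cdot-l)$ that equals $\psi$ at every $t_i$, and for every $A$,

$$|e_{U,l}|\le C_A\min\{1,(U\delta)^{-1}\}\,(1+|l|/U)^{-A}.$$

*Proof*
Let $\chi(t):=(1-\delta^{-1}\min_i|t-t_i|)_+$, and let $P$ be the orthogonal projector onto the wavelets with $U<D$. Its kernel is at most $C_AD(1+D|t-t'|)^{-A}$, and differentiation costs a factor $D$. So $w\mapsto P(\chi w)$ has norm $O(1/D)$ in the uniform norm with weight $(1+|t|)^A$.

The solution of $w=\psi+P(\chi w)$ is bounded in this norm, together with its derivative. Put $\tilde\psi:=\chi w-P(\chi w)$. At each $t_i$ it equals $w-P(\chi w)=\psi$. The coefficient bounds follow from the weighted bounds $C_A$ for $\chi w$ and $C_A/\delta$ for its derivative. □

We now rescale the parameters and the variable:

$$a=(\theta,v/n),\quad b=t/n,\quad w:=(v,t),\qquad x=(x_1,x'',x_d).$$

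For $d=2$ the variables $v$ and $x''$ are absent. Let $F(a,b)$ be a Schwartz function with compact support in $a$, whose spectrum in $b$ is compact and avoids 0. Define $g_F$ by $\hat g_F(-a\xi,\xi)=-i\xi\hat F(a,\xi)$. Then

$$\langle g_F,\sigma_z\rangle=F(z),$$

and $g_F$ is orthogonal to constants and to half-spaces with vertical boundary.

Let $\alpha\le1$ and $U\le N^{O(1)}$ be powers of two, and put $h:=\alpha/(Dn)$. We say that $F$ has *type $(\alpha,U)$* if $F=\sum_{|l|\le2U}c_l(\theta,v)\psi(Ut-l)$, where the $c_l$ are supported in $|\theta|,|v|\le1$ and, for all $j$ and all $i\ge1$,

$$|\partial_v^jc_l|\lessapprox\alpha\,(U/D)^{|j|},\qquad|\partial_\theta^i\partial_v^jc_l|\lessapprox nh^{1-i}(U/D)^{|j|}. \tag{17}$$

**Lemma 11**
Let $p>4$, and let $F$ have type $(\alpha,U)$ with $\alpha U\ge D^2$. Then $g_F$ is negligible outside $|x|\le D^{-1/2}$. Up to a negligible term,

$$\|g_F\|_{p'}^2\lessapprox n^{4/p}U^{d+1}\Big(\|F\|^2+\sup_{r>0}\,(Ur)^{-1-2\gamma}\|F(\cdot+r,\cdot)-F\|^2\Big), \tag{18}$$

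where the norms on the right are those of $L_2(d\theta\,dw)$.

*Proof*
With a fixed Schwartz function $\psi_1$ having the spectrum of $\psi$,

$$g_F(x)=n^2U^d\sum_l\int c_l(\theta,v)\,\psi_1\big(nU(x_d-\theta x_1)-Uv\cdot x''-l\big)\,d\theta\,dv. \tag{19}$$

Integration by parts in $\theta$ and $v$ gives the first assertion, because $nUh\ge D$.

Plancherel's theorem gives $\|g_F\|_2^2\asymp n^2U^{d+1}\|F\|^2$. Split $F$ by a Littlewood–Paley decomposition in $\theta$ into pieces of frequency $1/r=U,2U,\dots$, the first piece containing all lower frequencies. Only $O(\log N)$ pieces are not negligible. By (19), the piece of frequency $1/r$ produces a function that is negligible outside $|x_1|,|x_d|\le C/(nUr)$, $|x''|\le1$. Hölder's inequality on this set gives (18), since $2-4/p=1+2\gamma$. □

Thus $g_F$ is small in $L_{p'}$ when $F$ varies slowly in $\theta$. The reason is that it is then concentrated near $\{x_1=x_d=0\}$.

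## 7. The lower bound

**Theorem 12**
Let $k=0$, $d\ge2$, $2\le p\le\infty$, $s>0$ and $\varepsilon>0$. For every space $Y$ spanned by $N$ neurons there is $f$ with $\|f\|_{W^s(L_p(\mathcal D))}\le1$ and

$$\inf_{R\in Y}\|f-R\|_{L_p(\mathcal D)}\ge c_\varepsilon N^{-s/d_p-\varepsilon}.$$

*Proof*
By (1) we may assume $d_p>d$. Fix $\beta$ with

$$0<\beta<d_p-d=\min\{\gamma,\ (2\gamma d-1)/(d+1)\}.$$

Choose $u$ with $\max\{\beta,(1+\beta)/d\}<u<2\gamma-\beta$. Take powers of two $n\asymp N^{1/(d+\beta)}$ and $U_*\asymp n^u$, and put $M:=N/n^d$. For some $\epsilon_1>0$ independent of $\eta$,

$$M/U_*,\qquad nM/U_*^d,\qquad MU_*/n^{2\gamma}\qquad\text{are all }O(n^{-\epsilon_1}). \tag{20}$$

We shall define a function $G_0$ that oscillates rapidly in $\theta$. We then match its values at the given neurons by a function $G_1$ for which the right side of (18) is small.

*Step 1. Choice of coordinates.* Let $\Theta$ be the set of parameters $z$ of the non-vertical hyperplanes. Choose $z_0\in\mathbf R^d$ and $y\in\mathbf R^{d-1}$ independently and uniformly in small fixed cubes about 0. Define $\theta$ and $w$ by

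$$z-z_0=(\theta,\ \theta y+w/n).$$

These are the variables of section 6 after the change of coordinates $x_1\mapsto x_1+y\cdot(x'',1)$, $x_d\mapsto x_d-z_0\cdot(x',1)$. This change preserves volume and is close to the identity. Let $\Theta_0$ consist of the points of $\Theta$ with $|\theta|\le1$ and $|w|\le4$. Its expected size is $O(nM)$.

Call $z$ *thin* if, for every $r\ge1/n$, the ball of radius $r$ about $z$ contains at most $DNr^d$ points of $\Theta$. By the maximal inequality, the points that are not thin have measure $O(1/D)$. A *cell* is an interval $[j/n,(j+1)/n]$. It is *good* if it lies outside $[-1,1]$, or if it contains a $\theta$ for which $(\theta,w=0)$ is thin. The expected total length of the other cells is $O(1/D)$.

Let $\Pi(h,\Delta,U)$ count the pairs in $\Theta_0$ such that $h\le|\theta-\theta'|\le11\Delta$, $|w-w'|\le CD/U$, and $[\theta,\theta']$ meets a good cell. Consider such a pair with $|\theta-\theta'|\asymp r$. The ball of radius $C(r+1/n)$ about its first point contains the second point, and it contains at most $CDN(r+1/n)^d$ points of $\Theta$. Hence at most $CDN^2(r+1/n)^d$ pairs of $\Theta$ are eligible, whatever $z_0$ and $y$ may be. Each of them is counted with probability at most $Cn^{1-d}(D/(nUr))^{d-1}$.

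We sum over dyadic $r$ and use Markov's inequality. We can then fix $z_0$ and $y$ so that $\#\Theta_0\le CnM$, the cells that are not good have total length $O(1/D)$, and

$$\Pi(h,\Delta,U)\le D^{d+1}nM^2\big(n\Delta U^{1-d}+(nhU)^{1-d}\big) \tag{21}$$

for all dyadic $h,\Delta,U$ between $N^{-20}$ and $N^{20}$.

Let $i_0:=\lceil100/\eta\rceil$, and let $\Omega_{i_0}$ be the union of the good cells. Recursively, let $\Omega_{i-1}$ be the union of the cells with the following property: every interval containing the cell has at most the fraction $1/(100i_0)$ of its length outside $\Omega_i$. Then $\Omega_i$ contains every cell within distance $20/n$ of $\Omega_{i-1}$. By the maximal inequality, the complement of $\Omega_0$ has length $O(1/D)$.

*Step 2. The target.* Fix a nonzero $\phi\in C_0^\infty((0,1)\times\{|v|<1\})$, and put

$$G_0:=D^{-1}\sum_j\phi(n\theta-j,v)\,\psi\big(4Dt+D(n\theta-j)\big),\qquad g_0:=g_{G_0}.$$

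The sum runs over the cells in $\Omega_0\cap[-\frac12,\frac12]$, whose number is $\asymp n$. As in (19), the $j$th term of $g_0$ is negligible unless $|x'-e_1/4|\le D^{-1/2}$ and $|x_d-jx_1/n|\le C/n$. These sets have bounded overlap. Therefore

$$\|g_0\|_2^2\ge cn^2,\qquad\|g_0\|_{p'}+\|g_0\|_\infty\le D^{O(1)}n,\qquad\|g_0\|_{W^s(L_p(\mathcal D))}\le D^{O(1)}n^{1+s}. \tag{22}$$

Call two functions *equivalent* if their difference is negligible on $\Theta$. A function of type $(\alpha,U)$ has *level $i$* if it is locally constant in $\theta$ outside $\Omega_i$, and vanishes unless $\theta$ is within $10i/U_*$ of $\Omega_0\cap[-\frac12,\frac12]$.

Expanding in wavelets, we see that $G_0$ is equivalent to a sum of three functions of level 0 and types $(1,U)$, $2D\le U\le8D$. A good cell in $[-1,1]$ carries at most $CDM$ points of $\Theta_0$. In each cell we apply lemma 10 to each $\psi(Ut-l)$, in the variable $Ut-l$, with these points and with $\delta=U/U_*$. This is allowed by (20). So $G_0$ is equivalent to a sum of functions of level 0 and types $(\min(1,U_*/U'),U')$ with $U'\ge D^2$. All of them satisfy

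$$D^2\le V\le U_*,\qquad\text{where }V:=\alpha U. \tag{23}$$

*Step 3. The reduction.* Let $F$ have level $i$ and a type $(\alpha,U)$ satisfying (23). By a partition of unity in $v$ at scale $D/U$, write $F$ as a sum of terms $c(\theta,v)\psi(Ut-l)$. The *tube* of a term is the set where $|Ut-l|\le D$ and $v$ lies in the support of its cutoff. The term is negligible outside its tube, and each point lies in $O(D)$ tubes.

Put $J:=U_*/(VD^2)$. In each tube, mark each point of $\Theta_0$ independently with probability $q:=\min(1,D/J)$. We call the $\theta$-coordinates of the marked points *nodes*. We fix a marking with two properties.

* In every tube, each open $\theta$-interval free of nodes carries at most $J$ points.
* The total number of nodes is $\lessapprox DqnM$. For each dyadic $\Delta$, the total number of marked pairs that share a tube and are counted in (21) is $\lessapprox Dq^2\Pi(h,\Delta,U)$.

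The first property fails with negligible probability, and the second comes from Markov's inequality.

Work in one tube. Call two nodes *separated* if the interval between them meets $\Omega_i$ in length at least $h$. At nodes that are not separated, the values of $c$ differ by $\lessapprox nh=\alpha/D$.

Partition the $\theta$-axis into the maximal dyadic intervals $I$ of length at most $1/U_*$ such that $5I$ contains no separated pair. The lengths of adjacent intervals differ by a factor at most 2. If $|I|<1/U_*$, then $11I$ contains a separated pair, so $|I|\ge h/11$.

Put $c_I:=c(\theta_I,\cdot)$, where $\theta_I$ is a node in $5I$ if there is one, and the centre of $I$ otherwise. As an exception, put $c_I:=0$ if $|I|=1/U_*$ and $5I$ contains no node. With $I^-$ the left neighbour of $I$, define

$$\tilde c:=c_{I^-}+S_I(\theta)\,(c_I-c_{I^-})\quad\text{on }I.$$

Here $S_I$ rises smoothly from 0 to 1 inside $I$, is locally constant outside $\Omega_{i+1}$, and satisfies $|S_I^{(j)}|\le C_j|I|^{-1}h^{1-j}$ for $j\ge1$. Such a function exists whenever it is needed, because at least half of $I$ lies in $\Omega_{i+1}$. Indeed, $11I$ meets $\Omega_i$ if $|I|<1/U_*$, and otherwise $I$ is within $10i_0/U_*$ of $\Omega_0$.

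Since $|c_I-c_{I^-}|\lessapprox n|I|$, the function $\tilde c$ satisfies (17). A node in $I$ lies in both $5I$ and $5I^-$. Hence $e:=c-\tilde c$ is $\lessapprox\alpha/D$ at every node, with the corresponding bounds for its derivatives in $v$.

Let $\vartheta(\theta)$ be smooth at scale $1/n$, with $0\le\vartheta'\le1$, $\vartheta'=1$ on $\Omega_{i+1}$, and $\vartheta'=0$ outside $\Omega_{i+2}$. Let $\chi$ be a function of $\vartheta$, smooth at scale $h$, that equals 1 within $h$ of the values of $\vartheta$ at the nodes and vanishes beyond distance $2h$. On its support $|e|\lessapprox\alpha/D$. We write

$$c=\tilde c+e\chi+e(1-\chi),$$

sum over the tubes, and treat the three parts as follows.

1. The part formed from $\tilde c$ is *retained*.
2. The part formed from $e\chi$ is retained if $V<D^3$. Otherwise it is passed on, as a function of type $(\alpha/D,U)$ and level $i+2$.
3. The function $e(1-\chi)$ is a sum of smooth pieces supported in the intervals free of nodes. For each piece we replace $\psi$ by the function $\tilde\psi$ of lemma 10, for the at most $J$ points of that interval and $\delta=V/U_*$. A piece with no points is dropped. The result is equivalent to the third part. It is a sum of functions of level $i+2$ and types $(\min(\alpha,U_*/U'),U')$ with $U'\ge DU$. These are passed on.

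In the third case we omit negligible terms, so the range of $l/U$ grows by at most $1/D$. Everything that is passed on satisfies (23).

We discard functions with $\alpha<N^{-10}$ and repeat the reduction on the others. Each repetition divides $\alpha$ by $D$ or multiplies $U$ by at least $D$, and $U\le U_*/\alpha\le N^{11}$. So the process ends after at most $21/\eta+2$ generations, and the levels stay below $i_0$. The number of functions processed is at most a power of $\log N$. If $G_1$ is the sum of the retained functions, then

$$|G_0-G_1|\le N^{-9}\quad\text{on }\Theta. \tag{24}$$

By (17) and (23), $G_0-G_1$ has Lipschitz constant at most $N^3$ in $z$.

*Step 4. The size of $g_1:=g_{G_1}$.* Consider one reduction, and put $M_V:=MV/U_*$. Let $\mathcal N(\Delta)$ be the number of intervals $I$ of length $\Delta$ with $c_I\neq0$, counted over all tubes. Each such interval has a node in $11I$, so $\mathcal N(\Delta)\le D^{O(1)}nM_V$. For $\Delta<1/U_*$ it has a separated pair in $11I$. Since $\Delta\ge h/11$, (21) then gives

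$$\mathcal N(\Delta)\le D^{O(1)}nM_V\min\{1,\ M_VV^{1-d}n\Delta/\alpha\}. \tag{25}$$

The function $\tilde c$ is the sum of the $c_I$ multiplied by bumps of width $O(|I|)$ and slope $O(1/|I|)$. Bumps of equal width have bounded overlap, and the wavelets are orthogonal. So the intervals of length $\Delta$ contribute to the right side of (18) at most

$$D^{O(1)}n^{4/p}\,\mathcal N(\Delta)\big[V^2\Delta+\alpha^2U(U\Delta)^{-2\gamma}\big]. \tag{26}$$

The first term in brackets is at most $U_*$, and so is the second when $\Delta=1/U_*$. These terms contribute at most $D^{O(1)}n^{1+4/p}MU_*$.

For $\Delta<1/U_*$ we use $\min(1,X)\le X^{2\gamma}$ in (25). The second term then contributes at most

$$D^{O(1)}n^2\,M_V^{1+2\gamma}V^{1-2\gamma d}.$$

This is a monomial in $V$, so it is largest at $V=1$ or at $V=U_*$. At these points the product $M_V^{1+2\gamma}V^{1-2\gamma d}$ equals, respectively,

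$$\Big(\frac M{U_*}\Big)^{1+2\gamma}\qquad\text{and}\qquad\frac{MU_*}{n^{2\gamma}}\Big(\frac{nM}{U_*^d}\Big)^{2\gamma}.$$

It remains to consider $e\chi$ when $V<D^3$. Per node, its support in $\theta$ has length $O(1/U_*)$ and its variation in $\theta$ is $\lessapprox\alpha$. Its slope is $\lessapprox n$. So its difference with step $r$ has squared $L_2(d\theta)$ norm $\lessapprox\alpha r\min(\alpha,nr)$ per node. In place of the bracket in (26) we therefore get $U_*+\alpha^2U(V/n)^{-2\gamma}$ per node. The total is at most

$$D^{O(1)}\big(n^{1+4/p}MU_*+n^2M/U_*\big).$$

Since $1+4/p+2\gamma=2$, (20) bounds every one of these contributions by $D^{O(1)}n^{2-\epsilon_1}$. For small $\eta$ we conclude that $\|g_1\|_{p'}\le n$.

*Step 5. Conclusion.* The spectra of $g_0$ and $g_1$ are disjoint, so $\langle g_0,g_0-g_1\rangle\ge cn^2$. The function $g_0-g_1$ is negligible outside $\frac12\mathcal D$. Restrict it to $\frac12\mathcal D$, subtract its negligible mean there, and call the result $g$.

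Let $R\in Y$ be a best approximation to $g_0$. Then $\|R\|_{L_2(\mathcal D)}\le D^{O(1)}n$. By (24) and lemma 9, $|\langle g,R\rangle|\le1$. Hence

$$\|g_0-R\|_{L_p(\mathcal D)}\ge\frac{\langle g,g_0-R\rangle}{\|g\|_{p'}}\ge D^{-O(1)}n.$$

After normalizing $g_0$ by (22), we obtain the lower bound $D^{-O(1)}N^{-s/(d+\beta)}$. We take $\beta$ close to $d_p-d$ and then $\eta$ small. □

## 8. Examples and further remarks

We first record the case considered in [5].

**Corollary 13**
Let $\mathcal D$ be the unit disk and $0<s\le k+3/2$. If $k\ge1$, then $\mathcal E_N(s,p)=N^{-s/2+o(1)}$ for all $2\le p\le\infty$. For the Heaviside function,

$$\mathcal E_N(s,p)=\begin{cases}N^{-s/2+o(1)},&2\le p\le8,\\[2pt] N^{-3s/(7-8/p)+o(1)},&8\le p\le\infty.\end{cases}$$

In higher dimensions a third range of $p$ appears.

**Corollary 14**
For the Heaviside function, $d\ge3$ and $0<s\le(d+1)/2$, we have $\mathcal E_N(s,p)=N^{-s/d_p+o(1)}$, where

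$$d_p=\begin{cases}d,&2\le p\le\frac{4d}{d-1},\\[3pt] d+\dfrac{d-1-4d/p}{d+1},&\frac{4d}{d-1}\le p\le\frac{4(d-1)}{d-3},\\[6pt] d+\dfrac12-\dfrac2p,&\frac{4(d-1)}{d-3}\le p\le\infty.\end{cases}$$

For $d=3$ the last range consists of $p=\infty$ alone.

Neurons that depend on $f$ give the order $N^{-s/d}$ for all $p\ge2$ [12,20]. So on these classes, adapting the hidden layer of a Heaviside network to the target gains a power of $N$ if and only if $p>4d/(d-1)$. This happens although fixed spaces of polynomials already attain the order $N^{-s/d}$.

For $\sigma(t)=t_+$ and $d\le3$, theorem 8 shows that a single hidden layer gives the classical exponent even in the uniform norm. Only the outer coefficients have to be computed, which is a convex problem. We do not claim that they can be chosen to depend linearly on $f$.

The exponent remains undetermined here when $k\ge1$, $d\ge2k+2$ and $p>4d/(d-2k-1)$. In that range a tight cluster of neurons can imitate a Heaviside function multiplied by a polynomial of degree $k$, and the proof of theorem 12 does not account for this.
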